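# Exact Trade-offs for Time Fairness in Online Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online knapsack problem, conditional time-independent fairness asks that one admission rule stay in force over an $\alpha$ fraction of the capacity. Lechowicz et al. found the best competitive ratio of a deterministic algorithm under this constraint. We determine the exact three-way frontier between fairness, consistency and robustness for all algorithms, randomized ones included, that receive a prediction of the critical value density. A deterministic algorithm attains it. One slice of the frontier extends the theorem of Lechowicz et al. to randomized algorithms. Another settles the consistency–robustness trade-off without fairness, for which only near-optimal bounds were known. For the richer predictor of Lechowicz et al., we improve consistency from $2/\alpha$ to $1+1/\alpha$ at the same fairness and robustness. We extend this to a full trade-off curve, and show that no deterministic algorithm beats it asymptotically, even given a prediction of the entire multiset of items.

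## 1 Introduction

The online knapsack problem (OKP) models a provider who must grant or refuse requests for a limited resource as they arrive. Optimal algorithms raise their price as the resource fills, so identical requests may be treated differently because of when they come.

**Example 1.1.** *A cloud provider promises a flat rate on a fixed share of its servers. It also has a forecast of the lowest bid that will be worth serving. It wants high value when the forecast is right and a guarantee when it is wrong, and it must keep its promise in both cases.*

All three goals draw on the same capacity. We ask which combinations of them can be met.

**Precursors to this work.** Let $\theta$ be the ratio of the largest to the smallest possible value density. Zhou et al. [12] showed that the optimal competitive ratio for OKP is $1+\ln\theta$. Lechowicz et al. [7] introduced $\alpha$-conditional time-independent fairness ($\alpha$-CTIF). Their main theorem gives the optimal ratio $\beta(\alpha)$ of deterministic fair algorithms without predictions. They also gave a learning-augmented algorithm, with a lower bound for $\alpha=1$. Daneshvaramoli et al. [4] later obtained a near-optimal consistency–robustness trade-off for critical-value predictions, without fairness. Appendix A discusses further work and the techniques we borrow.

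**Our contributions.** Our main result (Thms. 4.2, 4.3) is an explicit function $\Gamma$ such that, with critical-value predictions,

$$\alpha\text{-CTIF, consistency }c\text{ and robustness }r\text{ are jointly attainable}\iff\Gamma(\alpha,c,r)\le1 .$$

This holds for every $\theta$, for deterministic and randomized algorithms alike. At $c=r$ it shows that $\beta(\alpha)$ is optimal among randomized algorithms too (Cor. 4.5). For $\alpha\le1/c-1/r$ it gives a closed form that strictly improves the guarantee of [4] while adding fairness (Cor. 4.4). We then turn to the predictor of [7], improve its consistency guarantee, and prove a matching deterministic lower bound as $\theta\to\infty$ (Thms. 4.6, 4.7).

## 2 Problem & Preliminaries

**Problem formulation.** The knapsack has capacity $1$. Item $j$ has weight $w_j>0$ and density $y_j$, hence value $w_jy_j$. It must be accepted or rejected on arrival, and the number of items is unknown. We write $z_j$ for the utilization when item $j$ arrives, and call $z_j+w_j$ its *position*.

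**Competitive analysis.** OPT denotes the fractional offline optimum. This only strengthens our upper bounds, and in our lower bounds it equals the integral optimum. An algorithm with a prediction is *$r$-robust* if $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/r$ for every instance and prediction. It is *$c$-consistent* if $\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/c$ whenever the prediction is correct. The adversary is oblivious. We take $1\le c\le r<\infty$ and write

$$A=1/c,\qquad R=1/r .$$

**Assumptions and additional notation.** Densities lie in a known interval $[L,U]$, rescaled to $[1,\theta]$ with $\theta>1$. As in [7, 12], weights are small. Precisely, guarantees are *attainable* if for every $\eta>0$ there is an $\varepsilon>0$ and an algorithm that meets them on all instances with weights at most $\varepsilon$, with $A,R$ replaced by $(1-\eta)A,(1-\eta)R$. Fairness and capacity are never relaxed.

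A *batch* consists of $m$ items of equal density and weight $1/m$. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

**Existing results.** The optimal ratio of deterministic $\alpha$-CTIF algorithms [7, §4.1] is

$$\beta(\alpha)=\begin{cases}1+\ln\theta,&\alpha\le 1/(1+\ln\theta),\\[2pt] \dfrac{W(\theta(1-\alpha)/\alpha)}{1-\alpha},&\text{otherwise,}\end{cases}$$

where $W$ is the Lambert function and $\beta(1)=\theta$. The second case is attained by the Extended Constant Threshold algorithm (ECT). Its learning-augmented version LA-ECT [7, §4.3] is $\alpha$-CTIF, $2/\alpha$-consistent and $(1+\ln\theta)/(1-\alpha)$-robust. The algorithm MIX [4] has no fairness guarantee, and attains $(c,r)$ whenever

$$\frac2c+\frac{1+\ln\theta}{r}\le1. \tag{1}$$

We use these results only for comparison.

## 3 Time Fairness

**Definition 3.1 ($\alpha$-CTIF [7]).** An algorithm is $\alpha$-CTIF if there are a *window* $[a,b]\subseteq[0,1]$ of length $\alpha$ and a function $p:[1,\theta]\to[0,1]$ such that, for every instance and item $j$,

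$$\Pr[\,j\text{ is accepted}\mid z_j+w_j\in[a,b]\,]=p(y_j)$$

whenever the conditioning event has positive probability. The window and $p$ may depend on the prediction, but the condition must hold even when the prediction is wrong.

An item is *inside* if its position lies in the window, and *outside* otherwise. Every algorithm is $0$-CTIF, with window $\{0\}$ and $p\equiv1$.

The algorithm ZCL-Randomized [12] draws one threshold and keeps it throughout. The threshold is at most $1$ with probability $1/(1+\ln\theta)$. The algorithm is $(1+\ln\theta)$-competitive, and [7, §4.2] states that it is $1$-CTIF. This is true once the threshold is fixed, but the property does not survive averaging over the threshold.

**Observation 3.2.** *With the probability taken over its random threshold, ZCL-Randomized is not $1$-CTIF.*

*Proof.* Present $m+1$ items of density $1$ and weight $1/m$. The first gives $p(1)=1/(1+\ln\theta)$. The last fits exactly when the threshold exceeds $1$, and it is then rejected. This gives $p(1)=0$. ∎

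So the power of randomization under Definition 3.1 remained to be determined. The next lemma lets an oblivious adversary keep valuable items out of the window without seeing the utilization.

**Lemma 3.3 (Padding).** *Let all weights be $1/m$, and let $p(u)>0$. After any prefix, one can append finitely many items of density $u$ so that the next item is inside with arbitrarily small probability.*

*Proof.* Append $n$ such items, and let $q_i$ be the probability that the $i$th is inside. At most $m$ items are ever accepted, so $p(u)\sum_iq_i\le m$. Hence some $q_i\le m/(np(u))$. Stop after $i-1$ copies. The next item is inside with probability $q_i$, whatever its density. ∎

## 4 Online Fair Algorithms

We describe threshold algorithms by the value they secure at each price. Full proofs for this section are in Appendix B.

A *schedule* is a nondecreasing right-continuous function $h:[1,d]\to[0,\infty)$, with $h(1^-)=0$. The capacity it needs is

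$$\operatorname{cap}(h)=\int_{[1,d]}\frac{dh(x)}x=\frac{h(d)}d+\int_1^d\frac{h(x)}{x^2}\,dx .$$

This is linear and monotone in $h$. Put $g(x)=\int_{[1,x]}dh(u)/u$, and let $\phi(z)=\min\{x:g(x)\ge z\}$ for $0\le z\le g(d)$.

The *price rule* of $h$ keeps a counter $z$ of the weight it has accepted. An item of weight $w$ *overflows* if $z+w>g(d)$. The rule accepts an item exactly when it does not overflow and its density is at least $\phi(z+w)$. Let $P$ be the value accepted by the rule, and let $S(x)=\sum w_j(y_j-x)^+$, summed over the items it accepts.

**Lemma 4.1.** *Suppose $h(x)\ge Rx$ on $[1,d]$, and weights are at most $\varepsilon<R$.*

*(a) If no item overflows, then $P\ge(R-\varepsilon)\mathrm{OPT}$ and every item of density at least $d$ is accepted.*

*(b) If some item overflows, then $P\ge h(d)-\varepsilon d+S(d)$.*

*(c) Suppose $h(x)=Rx$ for $x<v$, and $h$ jumps by at least $\kappa v$ at $v$. Then $\phi=v$ on $[g(v^-),g(v^-)+\kappa]$. Moreover, an item of density at least $v$ is accepted whenever it and the previously accepted items of density at least $v$ together weigh at most $\kappa$.*

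### 4.1 Pareto-optimal deterministic algorithms

**Prediction model.** Following [4], the algorithm receives a number $d\in[1,\theta]$. It is correct if it equals the *critical value*

$$\min\Big\{y_i:\sum_{j:\,y_j>y_i}w_j<1\Big\},$$

the lowest density used by the fractional optimum.

**The frontier.** For a flat price $v\in[1,d]$, let

$$M_1=\max\{R,\alpha\},\qquad M_v=(R+\alpha)v\quad(v>1),\qquad V=\max\{M_v,Ad\}.$$

For $X\in[d,\theta]$, define the schedule

$$h_{d,v,X}(x)=\begin{cases}Rx,&1\le x<v,\\ \max\{Rx,M_v\},&v\le x<d,\\ V,&d\le x<X,\\ \max\{V,AX,Rx\},&X\le x\le\theta.\end{cases} \tag{2}$$

It records the value an algorithm must hold when densities climb to $d$, jump to $X$, and climb again. Its largest capacity over all $X$ is (Lemma B.1)

$$C(d,v)=R\ln v+\frac{M_v}v+R\ln^+\frac{Rd}{M_v}+\Big(A-\max\Big\{R,\frac{M_v}d\Big\}\Big)^++T(V), \tag{3}$$

where

$$T(V)=\begin{cases}(A-V/\theta)^+,&V\ge R\theta,\\[2pt] \max\Big\{A-\dfrac V\theta,\ A-R+R\ln\dfrac{R^2\theta}{AV}\Big\},&V\le R\theta.\end{cases} \tag{4}$$

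The adversary chooses the prediction and the algorithm then chooses the flat price, so we set

$$\Gamma(\alpha,c,r)=\sup_{1\le d\le\theta}\ \min_{1\le v\le d}C(d,v).$$

**Lower bound.** The following holds for all algorithms, whether or not they use thresholds.

**Theorem 4.2.** *If $(\alpha,c,r)$ is attainable, even by randomized algorithms, then $\Gamma(\alpha,c,r)\le1$.*

*Proof sketch.* If the window admits densities down to some $v\le d$, padding limits its yield to $\alpha v$. The instance behind (2) then forces capacity $C(d,v)$. A window that admits only densities above $d$ needs a separate argument, because padding with those densities would falsify the prediction. We show that such a window does not help for large $d$, and that small $d$ is never the bottleneck.

**Tracking ECT (T-ECT).** Given $d$, choose $v$ minimizing $C(d,v)$. Run the price rule of (2) restricted to $[1,d]$, which does not depend on $X$. Pass overflowing items to the following *reserve*, which adapts the valuation tracking of Ma et al. [8].

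The reserve keeps a continuum of slots $\tau\in[0,1)$, stored as finitely many intervals. Each slot has a *level* $\ell(\tau)$, initially $d$, and a *credit* $H(\tau)$, initially $V$. Given an item of density $y$ and weight $w$, select a set of slots of measure $w$ with the lowest levels. For each selected slot with $\ell(\tau)<y$:

1. Let $H'=\max\{H(\tau),Ay\}$ if $\ell(\tau)=d$, and $H'=\max\{H(\tau),Ry\}$ otherwise.
2. Buy weight $(H'-H(\tau))/y$ of the item per unit measure of slots.
3. Set $H(\tau)=H'$ and $\ell(\tau)=y$.

These fractional purchases are only simulated, and we round them by density classes, as in [4]. Split $[1,\theta]$ into intervals of length $\sqrt\varepsilon$. Accept the item if doing so keeps the reserve's accepted weight in its class at most the weight bought fractionally in that class, including the current purchase.

**Theorem 4.3.** *If $\Gamma(\alpha,c,r)\le1$, the deterministic algorithm T-ECT attains $(\alpha,c,r)$.*

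*Proof sketch.* The levels track the optimum and the credits track the algorithm's value. Under a correct prediction no slot is raised twice, so only the first raise needs the higher rate $A$. Each slot therefore uses at most the capacity forced by a single jump $X$ in the lower bound.

When $\alpha\le1/c-1/r$, fairness costs nothing and the frontier has a closed form.

**Corollary 4.4.** *Let $0\le\alpha\le1/c-1/r$. If $r\le c\theta$, then $(\alpha,c,r)$ is attainable if and only if*

$$\frac2c+\frac{\ln\theta-1-\ln(r/c)}{r}\le1. \tag{5}$$

*If $r\ge c\theta$, it is attainable if and only if $c\ge2-1/\theta$.*

The left side of (5) is smaller than that of (1) by $(2+\ln(r/c))/r$. For example, when $\theta\ge e$ the optimal robustness at consistency $2$ is $2\theta/e$, whereas (1) gives no finite bound.

### 4.2 Randomization does not help

Taking $c=r$ makes the prediction irrelevant.

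**Corollary 4.5.** *Without predictions, the optimal competitive ratio of randomized $\alpha$-CTIF algorithms is $\beta(\alpha)$, for every $\alpha\in[0,1]$.*

Thus ECT is optimal among all algorithms satisfying Definition 3.1. If fairness is instead required separately for each outcome of the random choices, ZCL-Randomized remains optimal, as observed in [7].

### 4.3 Richer prediction helps

**Prediction model.** The predictor in [7] describes the function $\rho(x)$, the fraction of the optimum's value that comes from densities at least $x$. We define $\rho$ using the fractional optimum, and give the algorithm a possibly wrong function of this form.

Let $\alpha>0$ and

$$s=1-\alpha-\frac{1+\ln\theta}r\ \ge 0 .$$

This is the capacity left after paying for fairness and robustness separately. LA-ECT operates at $s=0$. By Corollary 4.5, a fixed negative $s$ is infeasible for large $\theta$. Define

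$$c^\star(\alpha,s)=\sup_{s<t<\alpha+s}\Big(1+\frac{(1-t)(t-s)}{\alpha t}\Big)=\begin{cases}1+\dfrac{(1-\sqrt s)^2}{\alpha},&\sqrt s\le\alpha+s,\\[6pt] \dfrac1{\alpha+s},&\text{otherwise.}\end{cases} \tag{6}$$

The second equality holds because $(1-t)(t-s)/t=1+s-t-s/t$ increases up to $t=\sqrt s$ and then decreases.

**Theorem 4.6.** *For every $\theta$, a deterministic algorithm attains $\alpha$-CTIF, robustness $r$ and consistency $c^\star(\alpha,s)$. For $s=0$ the consistency is $1+1/\alpha$, and one query to $\rho^{-1}$ suffices.*

Since $1+1/\alpha<2/\alpha$ for all $\alpha<1$, this improves the guarantee of LA-ECT with the same fairness, robustness and number of queries. More information about the items cannot improve it further.

**Theorem 4.7.** *Fix $\alpha>0$ and $s\ge0$ with $\alpha+s<1$, and fix $c<c^\star(\alpha,s)$. For all sufficiently large $\theta$, no deterministic $\alpha$-CTIF algorithm attains consistency $c$ and robustness $(1+\ln\theta)/(1-\alpha-s)$. This holds even if the prediction specifies the entire multiset of items.*

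## 5 Numerical Comparison

The table evaluates (1) and (5) at $\theta=100$. The entries are worst-case guarantees, not simulations.

| Consistency $c$ | Robustness of MIX [4] | Optimal robustness (T-ECT) | Fairness $\alpha$ at no extra cost |
|---|---|---|---|
| 2 | $\infty$ | 73.58 | 0.48 |
| 2.5 | 28.03 | 10.74 | 0.30 |
| 3 | 16.82 | 7.91 | 0.20 |
| 4 | 11.21 | 6.30 | 0.09 |

## 6 Conclusion

With critical-value predictions, the inequality $\Gamma\le1$ describes all attainable combinations of time fairness, consistency and robustness, and randomization adds none. Two questions remain open. Our guarantees are uniform over predictions, and we have not determined the frontier for each prediction separately. For richer predictions, Theorem 4.7 is asymptotic and deterministic, which leaves open the cases of finite $\theta$ and of randomized algorithms.

## A Related Work

Time-independent fairness originates with Arsenis and Kleinberg [1]. Static prices and limited price changes are studied in [9, 11], where the constraint applies to each realization. Im et al. [6] study OKP with frequency predictions, which Theorem 4.7 covers. Without fairness, exact frontiers are known for one-way trading with a predicted maximum price [10]. Balseiro et al. [3] obtain one by linear programming for finitely many fare classes, given the predicted composition of the optimum.

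Several of our ingredients come from earlier work:

- Increasing instances, and buying just enough to maintain a ratio, go back to [5]. Lemma 4.1 is the standard threshold analysis [2, 12] with explicit errors.
- Flat price segments at a predicted value appear in [7, 10].
- The slots are those of [8]. We add the distinction between a slot's first raise and its later ones.
- Rounding by density classes appears in [4], as do hard instances that follow the predicted density with almost a full knapsack of denser items.
- The last phase of the instance for Theorem 4.7 extends a two-density example in [7].

## B Proofs

### B.1 Price rules and the function $C$

**Proof of Lemma 4.1.** The map $\phi$ carries Lebesgue measure on $[0,g(d)]$ to $dg$, and $x\,dg(x)=dh(x)$. Hence $\int_0^{g(x)}\phi=h(x)$, and likewise for left limits.

Let $z$ be the final counter and $z'=\min\{z+\varepsilon,g(d)\}$. Take any $x\ge\phi(z')$. Each accepted item faced a price of at most $\min\{y_j,x\}$. Since $\phi$ is nondecreasing,

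$$P=\sum_{j\text{ accepted}} w_j\min\{y_j,x\}+S(x)\ \ge\int_0^z\phi+S(x)\ \ge\int_0^{z'}\phi-\varepsilon x+S(x). \tag{7}$$

(a) Take $x=\phi(z')\le d$. Every rejected item has density below $x$, so $\mathrm{OPT}\le x+S(x)$. If $x=1$, nothing is rejected and $P=\mathrm{OPT}$. Otherwise $z'\ge g(x^-)$ and $h(x^-)\ge Rx$. Then (7) gives $P\ge(R-\varepsilon)x+S(x)\ge(R-\varepsilon)\mathrm{OPT}$.

(b) An overflow implies $z'=g(d)$. Apply (7) with $x=d$.

(c) The function $g$ is strictly increasing on $[1,v)$ and jumps by at least $\kappa$ at $v$. This gives the first claim. Accepted items of density below $v$ weigh at most $g(v^-)$ in total. So the item in the second claim has $z+w\le g(v^-)+\kappa$, and it faces a price of at most $v$. ∎

For $V\ge A$, put $F(V)=R\ln V+T(V)$. By (4),

$$F\text{ is nondecreasing for }V\le R\theta\text{ and nonincreasing for }R\theta\le V\le A\theta. \tag{8}$$

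Also put $B=\max\{A,R+\alpha\}$ and $C_0(d)=A-R\ln A+F(Ad)$.

**Lemma B.1.**

*(i) $C(d,v)=\max_{X\in[d,\theta]}\operatorname{cap}(h_{d,v,X})$. The restriction of $h_{d,v,X}$ to $[1,d]$ has capacity $C(d,v)-T(V)$.*

*(ii) $C(d,v)\ge C_0(d)$, with equality if $\alpha=0$.*

*(iii) $C(d,d)\le B-R\ln B+F(Bd)$, with equality if $d>1$.*

*(iv) The minimum of $C(d,\cdot)$ on $[1,d]$ is attained.*

*Proof.* Integrating $dh/x$ over $[1,d]$ gives the first four terms of (3). Over $(d,\theta]$ it gives

$$(A-V/X)^++R\ln^+\frac{R\theta}{\max\{V,AX\}}. \tag{9}$$

If $V\ge R\theta$, the logarithm vanishes and $X=\theta$ maximizes (9).

Now let $V\le R\theta$. Expression (9) is constant for $d\le X\le V/A$. For $V/A\le X\le\theta$, it is the larger of $A-V/X$ and $A-V/X+R\ln(R\theta/(AX))$. These peak at $X=\theta$ and at $X=V/R\in[V/A,\theta]$, respectively. In both cases the maximum of (9) is $T(V)$, which proves (i).

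Increasing $M_v$ increases (2) pointwise, so it cannot decrease $C(d,v)$. Substituting the smallest value $M_v=Rv$ in (3) gives $C_0(d)$, proving (ii). Substituting $v=d$ and $M_d=(R+\alpha)d$ gives (iii), where for $d=1$ we use $M_1\le R+\alpha$. The same inequality gives $C(d,1)\le\lim_{v\downarrow1}C(d,v)$ for $d>1$. Since $C(d,\cdot)$ is continuous on $(1,d]$, (iv) follows. ∎

### B.2 Proof of Theorem 4.2

Scaling $A$ and $R$ by $1-\eta$ leaves each schedule (2) at least $1-\eta$ times what it was, and hence does the same to $\Gamma$. So it suffices to prove $\Gamma\le1$ for an algorithm that meets the guarantees $A,R$ exactly on weights at most some $\varepsilon$.

All items will have weight $1/m\le\varepsilon$. Accepted items then occupy distinct positions in $\{1/m,\dots,1\}$. In every run, the weight accepted inside is at most $\alpha+1/m$, and the weight accepted outside is at most $1-\alpha+1/m$.

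**Lemma B.2.** *Fix a prediction $d$, with its window and function $p$.*

*(i) If $p$ is positive somewhere on $[1,d]$, then $\min_vC(d,v)\le1$.*

*(ii) Otherwise, $R\ln d+A+\alpha\le1$.*

*Proof.* (i) Let $v=\inf\{x\in[1,d]:p(x)>0\}$. Fix $X\in[d,\theta]$, a small $\delta>0$, and $m\ge\max\{1/\delta,1/\varepsilon\}$. Choose $u\in[v,\min\{d,(1+\delta)v\}]$ with $p(u)>0$. Constants in $O(\delta)$ depend only on $\theta$.

*The instance.* Take a finite grid in $[1,d]\cup[X,\theta]$ that contains $1,v,d,X,\theta$. Within each of the two intervals, let consecutive grid points differ by a factor of at most $1+\delta$. Present one batch per grid point, in increasing order. If $X>d$, omit one item from the batch at $X$.

Before each batch item of density at least $v$, insert padding of density $u$. By Lemma 3.3, we can choose the padding, one item at a time, so that the batch items accepted inside have expected total value at most $\delta$.

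*The constraints.* The input may stop after any batch. After the batch at $x$, robustness forces expected value at least $(1-\delta)Rx$.

After the batches at $d$ and at $X$, the prediction is correct: items of density $d$ weigh at least $1$, and denser items weigh less than $1$. Consistency forces expected value at least $Ad$ and $(1-\delta)AX$ at these two times.

Nothing is accepted inside during the batches below $v$. Over the whole input, the expected value accepted inside is at most $(\alpha+\delta)u+\delta=\alpha v+O(\delta)$.

Let $\mathrm{out}(x)$ be the expected value accepted outside, up to the end of the last batch of density at most $x$. This function is nondecreasing. Up to an additive $O(\delta)$, it is at least

- $Rx$ for $x<v$;
- $Rx-\alpha v$ for $x\in[v,d]\cup[X,\theta]$;
- $Ad-\alpha v$ for $x\ge d$, and $AX-\alpha v$ for $x\ge X$;
- $M_v-\alpha v$ for $x\ge v$.

For $v>1$, the last bound equals $Rv$ and follows from the first by monotonicity. For $v=1$, it equals $(R-\alpha)^+$ and follows from the second and $\mathrm{out}\ge0$. Together, the bounds say

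$$\mathrm{out}(x)\ge h_{d,v,X}(x)-\alpha v\,\mathbf 1[x\ge v]-O(\delta).$$

The function $\alpha v\,\mathbf 1[x\ge v]$ has capacity $\alpha$. Hence $\operatorname{cap}(\mathrm{out})\ge\operatorname{cap}(h_{d,v,X})-\alpha-O(\delta)$.

*The capacity.* The batch at $x$ and its padding have densities at most $(1+\delta)x$. So $\operatorname{cap}(\mathrm{out})$ is at most $1+\delta$ times the expected weight accepted outside, which gives $\operatorname{cap}(\mathrm{out})\le1-\alpha+O(\delta)$. Letting $\delta\to0$ yields $\operatorname{cap}(h_{d,v,X})\le1$. As $X$ was arbitrary, $C(d,v)\le1$.

(ii) Present the batches up to $d$ without padding. Nothing is accepted inside, so $\mathrm{out}(x)\ge Rx-O(\delta)$ on $[1,d)$ and $\mathrm{out}(d)\ge Ad$. The same capacity count gives $R\ln d+A\le1-\alpha$. ∎

We now show that $\min_vC(d,v)\le1$ for every $d\in[1,\theta]$. Let $d_0=R\theta/B\le\theta$.

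**Case I: $B=A$.** Regard the algorithm as $0$-CTIF with window $\{0\}$ and $p\equiv1$. Lemmas B.2(i) and B.1(ii) give $C_0(d)\le1$. For the actual $\alpha$, Lemma B.1(iii) gives $C(d,d)\le C_0(d)\le1$.

**Case II: $B=R+\alpha$ and $d\ge d_0$.** If Lemma B.2(i) applies, we are done. Otherwise, $Bd\ge R\theta$ implies $T(Bd)\le A-R$. By Lemmas B.1(iii) and B.2(ii),

$$C(d,d)\le R\ln d+B+T(Bd)\le R\ln d+\alpha+A\le1 .$$

**Case III: $B=R+\alpha$ and $d<d_0$.** By Case II, there is $v\le d_0$ with $C(d_0,v)\le1$. The function $x\mapsto C(x,v)$ is continuous on $[v,d_0]$. Up to an additive constant on each range, it equals

$$\begin{cases}0,&x\le M_v/A,\\ -M_v/x-R\ln x+F(Ax),&M_v/A\le x\le M_v/R,\\ F(Ax),&x\ge M_v/R.\end{cases}$$

Since $Ax\le Bd_0=R\theta$, the term $F(Ax)$ is nondecreasing by (8). On the middle range, $-M_v/x-R\ln x$ has derivative $(M_v-Rx)/x^2\ge0$. So $C(\cdot,v)$ is nondecreasing on $[v,d_0]$.

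If $v\le d$, this gives $C(d,v)\le1$. If $v>d$, then $v>1$ and $Bd<Bv\le R\theta$. By (8) and Lemma B.1(iii),

$$C(d,d)\le B-R\ln B+F(Bv)=C(v,v)\le C(d_0,v)\le1 .\qquad∎$$

### B.3 Proof of Theorem 4.3

Here $o(1)$ refers to $\varepsilon\to0$, uniformly over instances and predictions.

**Feasibility.** Each purchase takes weight at most $A\le1$ per unit measure, so the reserve never buys more of an item than exists.

Consider a slot first raised to level $X$. That raise uses weight $(A-V/X)^+$ and leaves credit $\max\{V,AX\}$. A later raise that increases the credit from $H$ to $H'=Ry\le R\theta$ uses weight

$$\frac{H'-H}{y}=R\Big(1-\frac H{H'}\Big)\le R\ln\frac{H'}H .$$

These terms telescope, so the slot uses at most (9), which is at most $T(V)$. Rounding does not increase the total weight. By Lemma B.1(i), the price rule and the reserve together use at most $C(d,v)\le\Gamma\le1$.

**Rounding loss.** In each class, let $D\ge0$ be the fractional weight minus the accepted weight. An acceptance does not increase $D$, and after a rejection $D<w\le\varepsilon$. So $D<\varepsilon$ always. There are at most $\theta/\sqrt\varepsilon+1$ classes, each of width at most $\sqrt\varepsilon$. The value lost is therefore at most $\sqrt\varepsilon+\theta\varepsilon(\theta/\sqrt\varepsilon+1)=o(1)$.

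**Fairness.** The schedule jumps by at least $\alpha v$ at $v$. Take the window $[g(v^-),g(v^-)+\alpha]\subseteq[0,g(d)]$. Until the reserve first accepts an item, the counter equals the utilization. By Lemma 4.1(c), an inside item is then accepted exactly when its density is at least $v$. Once the reserve accepts an item, the utilization exceeds $g(d)$ and no later item is inside.

**Value without overflow.** Lemma 4.1(a) gives robustness. If the prediction is correct, the optimum uses only densities at least $d$. All such items are accepted, so $\mathrm{ALG}\ge\mathrm{OPT}$.

**Value with overflow.** Let $Q\ge d\ge1$ be the fractional optimum of the overflowing items together with an unlimited supply at density $d$. Each update of the levels adds weight $w$ at density $y$ and discards the lowest weight $w$. By induction, $Q=\int_0^1\ell$.

Every rejected item that did not overflow has density below $d$. So replacing all non-overflowing items of the optimum by supply at density $d$ loses at most $S(d)$, and

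$$\mathrm{OPT}\le Q+S(d).$$

The reserve's fractional value is $\int_0^1H-V$. Adding Lemma 4.1(b), with $h(d)=V$, gives

$$\mathrm{ALG}\ge\int_0^1H+S(d)-o(1).$$

Every slot satisfies $H\ge R\ell$ at all times. Hence $\mathrm{ALG}\ge RQ+S(d)-o(1)\ge(R-o(1))\mathrm{OPT}$, using $Q\ge1$.

If the prediction is correct, the items denser than $d$ weigh less than $1$ in total. Each of them then selects only slots still at level $d$, so no slot is raised twice. Since $V\ge Ad$, every slot satisfies $H\ge A\ell$. Therefore $\mathrm{ALG}\ge(A-o(1))\mathrm{OPT}$. ∎

### B.4 Proofs of the corollaries

**Proof of Corollary 4.4.** Here $B=A$, so $\min_vC(d,v)=C_0(d)$ by Lemma B.1(ii) and (iii). Thus

$$\Gamma=A-R\ln A+\max_{A\le V\le A\theta}F(V).$$

By (8), the maximum is at $V=\max\{A,R\theta\}$. If $A\le R\theta$, this gives $\Gamma=2A-R+R\ln(R\theta/A)$, the left side of (5). If $A\ge R\theta$, it gives $\Gamma=A(2-1/\theta)$. ∎

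**Proof of Corollary 4.5.** Ratio $r$ is attainable without predictions exactly when $(\alpha,r,r)$ is attainable with them: ignore the prediction in one direction, and fix it in the other.

For $A=R$, the schedule (2) is pointwise largest at $X=d$. There it equals $\max\{Rx,M_v\mathbf 1[x\ge v]\}$, so $C(d,v)$ does not depend on $d$. Hence

$$\Gamma=C(1,1)=M_1+R\ln^+(R\theta/M_1).$$

This is nondecreasing in $R$, and it equals $R(1+\ln\theta)$ for $R\ge\alpha$. That settles the case $\alpha(1+\ln\theta)\le1$. Otherwise, $\Gamma\le1$ is equivalent to $\ln(\theta/(\alpha r))\le(1-\alpha)r$. This says $re^{(1-\alpha)r}\ge\theta/\alpha$, that is, $r\ge\beta(\alpha)$. ∎

### B.5 Proof of Theorem 4.6

We use price rules of schedules $Rx+\kappa v\mathbf 1[x\ge v]$ on $[1,\theta]$, with $\kappa\ge\alpha$. Such a rule needs capacity $R(1+\ln\theta)+\kappa=1-\alpha-s+\kappa$. By Lemma 4.1, it is $\alpha$-CTIF and obtains at least $(R-\varepsilon)\mathrm{OPT}$ on every input. In case (b) of that lemma, this uses $\mathrm{OPT}\le\theta$.

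**One query for $s=0$.** Let $q=\alpha/(1+\alpha)$. Let $v$ be the largest $x$ with $\rho(x)\ge q$, and take $\kappa=\alpha$. This is essentially LA-ECT with its query moved from $\alpha/2$ to $q$.

Suppose the prediction is correct. Densities at most $v$ contribute at least $(1-q)\mathrm{OPT}$, so $v\ge(1-q)\mathrm{OPT}$. If every item of density at least $v$ is accepted, then $\mathrm{ALG}\ge q\,\mathrm{OPT}$. Otherwise Lemma 4.1(c) gives

$$\mathrm{ALG}\ge(\alpha-\varepsilon)v\ge(\alpha-\varepsilon)(1-q)\mathrm{OPT}\ge(q-\varepsilon)\mathrm{OPT}.$$

**General $s$.** The optimum's weight at density $x$ is proportional to $(\rho(x)-\rho(x^+))/x$. So $\rho$ determines the optimum's density profile, normalized to total weight $1$. Write this profile as a nonincreasing left-continuous step function $y:(0,1]\to[1,\theta]$, and let $G(u)=\int_0^uy$. If the prediction is correct and the optimum has weight $\omega\le1$, then $\mathrm{OPT}=\omega G(1)$.

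Put $\mu=\alpha+s$, $\lambda=y(\mu)$ and $t=|\{u:y(u)>\lambda\}|<\mu$. We give two plans. The value bounds for them assume a correct prediction, while feasibility and fairness do not.

*Plan I, available if $t>0$.* Use $v=y(t)$ and $\kappa=\mu$. The items of density at least $v$ weigh $\omega t\le\mu$. By Lemma 4.1(c), all of them are accepted, so $\mathrm{ALG}\ge\omega G(t)$.

*Plan II.* Use $v=\lambda$ and $\kappa=\alpha$, which leaves spare capacity $s$. Let $\sigma=y(s)$ and $s_1=|\{u:y(u)>\sigma\}|$. *Mark* each arriving item by charging its weight to the first applicable quota in which it fits, if there is one:

1. a quota of $s_1$ for densities above $\sigma$;
2. a quota of $s-s_1$ for density $\sigma$;
3. a quota of $\alpha$ for all densities at least $\lambda$.

For $s=0$, omit the first two quotas. A marked item that the price rule does not accept is placed in the spare capacity if it fits.

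The first item placed there has density at least $\lambda$ and was not accepted by the rule, so its position is beyond the window. No later item is inside, and fairness is preserved.

We claim that $\mathrm{ALG}\ge\omega(G(s)+\alpha\lambda)-o(1)\mathrm{OPT}$. If the rule accepts all items of density at least $\lambda$, then $\mathrm{ALG}\ge\omega G(\mu)\ge\omega(G(s)+\alpha\lambda)$.

Otherwise, consider the first such item that it does not accept. By Lemma 4.1(c), the earlier items of density at least $\lambda$ weigh more than $\alpha-\varepsilon$, and all were accepted. The marked ones among them also weigh more than $\alpha-\varepsilon$, since either all are marked or the third quota is within $\varepsilon$ of full. The total marked weight is at most $\mu$. So less than $s+\varepsilon$ of marked weight is sent to the spare capacity, and at most $2\varepsilon$ of it is lost.

The first quota takes all items denser than $\sigma$, and the second takes weight at least $\omega(s-s_1)-\varepsilon$. Together they hold value at least $\omega G(s)-\varepsilon\theta$. Either the third quota holds weight above $\alpha-\varepsilon$, or all items of density at least $\lambda$ are marked. In both cases the marked value is at least $\omega(G(s)+\alpha\lambda)-2\varepsilon\theta$. Thus $\mathrm{ALG}\ge\omega(G(s)+\alpha\lambda)-4\varepsilon\theta$. Since $\mathrm{OPT}\ge\alpha-\varepsilon$ here, the claim follows.

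*Choosing a plan.* Use Plan I if $G(t)>G(s)+\alpha\lambda$, and Plan II otherwise. It remains to show that $\max\{G(t),G(s)+\alpha\lambda\}\ge G(1)/c^\star$.

Write $G(t)=\lambda(t+\Delta)$ with $\Delta\ge0$, so that $G(1)\le\lambda(1+\Delta)$. The limit at the right endpoint in (6) shows $c^\star\ge1/\mu$.

If $t\le s$, then $G(s)+\alpha\lambda=\lambda(\mu+\Delta)\ge\mu G(1)$, as required.

If $t>s$, concavity gives $G(s)\ge(s/t)G(t)$. The two plans then secure at least the fractions

$$f_1(\Delta)=\frac{t+\Delta}{1+\Delta},\qquad f_2(\Delta)=\frac{\mu+s\Delta/t}{1+\Delta}$$

of $G(1)$. They agree at $\Delta^*=t(\mu-t)/(t-s)$, where

$$\frac1{f_1(\Delta^*)}=1+\frac{(1-t)(t-s)}{\alpha t}\le c^\star .$$

For $\Delta\ge\Delta^*$, we have $f_1(\Delta)\ge1/c^\star$ because $f_1$ is increasing. For $\Delta\le\Delta^*$, the function $f_2$ is monotone, so $f_2(\Delta)\ge\min\{\mu,f_2(\Delta^*)\}\ge1/c^\star$. ∎

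### B.6 Proof of Theorem 4.7

Choose a rational $t\in(s,\alpha+s)$ with $1+(1-t)(t-s)/(\alpha t)>c$. Put

$$K=1-\alpha-s,\qquad \Lambda=\ln\theta,\qquad \lambda=\theta(t-s)/\alpha<\theta ,$$

so that $R=K/(1+\Lambda)$. In this proof, asymptotic notation refers to $\theta\to\infty$. Suppose the guarantees are attainable, and take the algorithm and $\varepsilon$ for $\eta=1/\Lambda$. Choose $m\ge\max\{\Lambda,1/\varepsilon\}$ with $tm$ an integer.

The predicted multiset has three parts, all with weights $1/m$:

- a *ramp*, with one batch at each density $(1+1/\Lambda)^i\le\theta/\Lambda$, for $i\ge0$;
- one batch of density $\lambda$;
- $tm$ items of density $\theta$.

Its optimum is at least $t\theta+(1-t)\lambda$. The prediction fixes the window $[a,b]$ and the function $p$. Since the algorithm is deterministic, we may take $p$ to be $\{0,1\}$-valued. We now choose the arrival order.

**The ramp.** Present it first, in increasing order. It yields value at most $\theta/\Lambda=o(\theta)$.

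At most two of its batches have an item accepted inside. Indeed, a second such batch starts inside and has $p=1$, so it uses up the rest of the window. Let $x_1,x_2$ be the densities of these batches, if they exist.

Take $x\in[1,\theta/\Lambda]$ not in any interval $[x_i,\Lambda^2x_i]$. The value accepted inside from batches of density at most $x$ is at most $x/\Lambda^2$. With $\mathrm{out}$ defined as in Lemma B.2, robustness gives

$$\mathrm{out}(x)\ge\frac{(1-\eta)Rx}{1+1/\Lambda}-\frac x{\Lambda^2}=(1-o(1))Rx .$$

The weight accepted outside during the ramp is therefore at least

$$\int_1^{\theta/\Lambda}\frac{\mathrm{out}(x)}{x^2}\,dx\ge(1-o(1))R(\Lambda-5\ln\Lambda)=K-o(1).$$

So at most $s+o(1)$ further weight can be accepted outside.

**Case I: $p(\lambda)=1$.** Until the items of density $\theta$ run out, present density $\lambda$ whenever the next position is inside, and density $\theta$ otherwise. Each $\lambda$-item presented this way is accepted, so $m$ of them suffice. Then present the remaining $\lambda$-items. No item of density $\theta$ is accepted inside, so

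$$\mathrm{ALG}\le\alpha\lambda+s\theta+o(\theta)=t\theta+o(\theta).$$

**Case II: $p(\lambda)=0$.** If the next position after the ramp exceeds $b$, then $\mathrm{ALG}\le s\theta+o(\theta)$ in any order.

Otherwise, let $k$ be the number of unused positions below $a$. Then $k/m\le s+o(1)<t$. Present $k$ items of density $\theta$, then all $\lambda$-items, and then the remaining $tm-k$ items of density $\theta$.

The first $k$ items have positions below $a$. The $\lambda$-items are never accepted inside, and they cannot skip the window, because $\alpha m\ge1$ for large $\theta$. So the first two groups yield at most $k$ acceptances. At most $tm$ items are accepted after the ramp, and again $\mathrm{ALG}\le t\theta+o(\theta)$.

In both cases the prediction is correct, and

$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\ge1+\frac{(1-t)(t-s)}{\alpha t}-o(1).$$

For large $\theta$ this exceeds $c/(1-\eta)$, a contradiction. ∎
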